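\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bbm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}_\alpha}
\newcommand{\cV}{\mathcal{V}_\alpha}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\W}{\widetilde{\boldsymbol{\scriptstyle\mathcal{W}}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Escaping Efficiency Theorem for Distributed Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao, Yuan and Sayed derived closed forms for the excess risk of centralized, consensus and diffusion adversarial training near a local minimum. For large batches and mild attacks, these forms show that consensus escapes fastest and the centralized method slowest. This work gives a short, self-contained proof of their theorem. We write down a reference model whose risk can be read off directly, and show with one scalar Gronwall inequality that the algorithms follow it. The gradients are linearized only along this model, so no preliminary moment bounds on the true iterates are needed. The argument also quantifies the terms that the closed forms omit, and shows when the ordering holds strictly for the exact excess risks.
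\end{abstract}

\section{Introduction}
Adversarial training protects a model by fitting it to perturbed samples \cite{madry}. When the data are spread over several agents, the training can be \emph{centralized}, with one shared model, or \emph{decentralized}, with local models combined over a graph by the \emph{consensus} or \emph{diffusion} strategy \cite{sayed,graphs}. One way to compare these strategies is to start them near a local minimum and measure how quickly the risk grows. This measure, called escaping efficiency, was used for a single agent in \cite{zhu} and for networks with clean data in \cite{clean}. Cao, Yuan and Sayed computed it in the adversarial setting \cite[Theorem~1]{source}.

Their proof uses a short-term model in which the Hessian matrices are frozen at the minimizer, as in \cite{sayed,vlaski,clean}. It bounds the second moments of the true iterates, then their fourth moments, and then their distance from the short-term model. Each stage requires a coupled pair of recursions for the network centroid and the disagreement among agents. The short-term model must still be evaluated afterwards, and for this step \cite{source} refers to two appendices of \cite{clean}. We know of no other proof.

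Several related analyses are available under strong convexity. Reference \cite{chen} compared the agents with a deterministic centralized reference recursion. Reference \cite{versini} expanded the stationary bias and variance of diffusion to first order in the step size, and \cite{li} coupled diffusion with a linear recursion driven by the same samples in homogeneous networks. These works rely on contraction, which is unavailable for a nonconvex adversarial risk. We therefore consider the following question:
\begin{itemize}
\item \textit{Can the escaping efficiency be computed directly, without first bounding the moments of the true iterates and without solving a coupled network model?}
\end{itemize}
The answer is affirmative, and our contributions are as follows:

(1) We prove the theorem of \cite{source} from two short lemmas that cover the three algorithms at once. Lemma~\ref{lem:ref} evaluates an explicit reference model, and Lemma~\ref{lem:track} shows that the algorithms follow it. No result of \cite{source} or \cite{clean} is invoked.

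(2) The equalities in \cite{source} hold to leading order, for a small step size $\mu$ and a small Hessian disagreement $\rho$. We show that they omit a remainder $o(\mu^2)$ and a nonnegative term $O(\rho^2\mu^2)$. This lets us carry the ordering of the closed forms over to the exact excess risks.

\section{Preliminaries}
\subsection{Problem statement}
The setting is that of \cite{source}. Each of $K$ agents holds $N_k$ samples $(x_{k,i},y_{k,i})$. Together they minimize $J=\frac1K\sum_kJ_k$ over $w\in\R^M$, where
\begin{equation}\label{eq:risk}
J_k(w)=\frac1{N_k}\sum_{i=1}^{N_k}\max_{\|\delta\|_p\le\epsilon}Q_k(w;x_{k,i}+\delta,y_{k,i})
\end{equation}
and the losses $Q_k$ may be nonconvex. We fix a local minimizer $w^\star$ of $J$, and call $\delta$ \emph{admissible} if $\|\delta\|_p\le\epsilon$.

\begin{assumption}\label{as:unique}
(\textbf{Unique optimal perturbation}) For every $w$, each maximum in \eqref{eq:risk} is attained at a single point $\delta^\star_{k,i}(w)$. \hfill$\square$
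\end{assumption}

Danskin's theorem \cite{danskin} states the following. Suppose that $\varphi(w,\delta)$ and $\nabla_w\varphi(w,\delta)$ are continuous, $\delta$ ranges over a compact set, and the maximizer is always unique. Then $\max_\delta\varphi$ is continuously differentiable, and its gradient is $\nabla_w\varphi$ at the maximizer. Assumption~\ref{as:smooth} below supplies the continuity, so $\nabla J_k(w)$ is the average over $i$ of
\begin{equation}
q_{k,i}(w)\triangleq\nabla_wQ_k\big(w;x_{k,i}+\delta^\star_{k,i}(w),y_{k,i}\big).
\end{equation}

\subsection{Distributed adversarial training algorithms}
The agents communicate through a nonnegative $K\times K$ combination matrix $A=[a_{\ell k}]$.

\begin{assumption}\label{as:graph}
(\textbf{Strongly-connected graph}) The matrix $A$ is symmetric, $A\one=\one$, its graph is connected, and $a_{kk}>0$ for some $k$. \hfill$\square$
\end{assumption}

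By the Perron--Frobenius theorem,
\begin{equation}\label{eq:eig}
A=\tfrac1K\one\one^{\sf T}+V_\alpha P_\alpha V_\alpha^{\sf T},\qquad \lambda\triangleq\|P_\alpha\|<1,
\end{equation}
where $P_\alpha=\mathrm{diag}\{\lambda_2,\dots,\lambda_K\}$ and the columns of $V_\alpha$ form an orthonormal basis of $\one^\perp$. We write $\cA$, $\cV$, $\cP$ and $\Pi$ for the Kronecker products of $A$, $V_\alpha$, $P_\alpha$ and $\frac1K\one\one^{\sf T}$ with $I_M$.

At iteration $n\ge0$, agent $k$ draws $B$ sample indices $\bs i_{k,n}^1,\dots,\bs i_{k,n}^B$ uniformly at random. The draws are independent of each other and of the past. The agent adds an admissible perturbation to each sample, using any attack. It then averages the $B$ loss gradients at its current model $\bs w_{k,n-1}$ to obtain $\bs g_{k,n}$. The consensus and diffusion updates are, respectively,
\begin{align}
\bs w_{k,n}&=\sum_\ell a_{\ell k}\bs w_{\ell,n-1}-\mu\bs g_{k,n},\label{eq:con}\\
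\bs w_{k,n}&=\sum_\ell a_{\ell k}\big(\bs w_{\ell,n-1}-\mu\bs g_{\ell,n}\big).\label{eq:dif}
\end{align}
The centralized method is \eqref{eq:dif} with a common starting point and with $A$ replaced by $\frac1K\one\one^{\sf T}$.

\section{Escaping efficiency of multi-agent adversarial training}
The three algorithms are compared through the following quantity.

\begin{definition}
(\textbf{Escaping efficiency} \cite{clean,source}) The escaping efficiency at iteration $n$ is the average excess risk
\begin{equation}
\ER_n\triangleq\frac1K\sum_{k=1}^K\E J(\bs w_{k,n})-J(w^\star).
\end{equation}
\hfill$\square$
\end{definition}

Below, $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|v\|_\Sigma^2=\|v^{\sf T}\|_\Sigma^2=v^{\sf T}\Sigma v$, and $|\bs v|_r=(\E\|\bs v\|^r)^{1/r}$ for a random vector $\bs v$.

\subsection{Adversarial training dynamics}
Let $\W_n=\col\{\bs w_{k,n}-w^\star\}$ and $\bs g_n=\col\{\bs g_{k,n}\}$. All three algorithms take the form
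\begin{equation}\label{eq:true}
\W_n=\cA\W_{n-1}-\mu\,\cC\bs g_n,
\end{equation}
with $\cC=I$ for consensus, $\cC=\cA$ for diffusion, and $\cC=\cA=\Pi$ for the centralized method. By \eqref{eq:eig}, we have $\Pi\cA=\Pi\cC=\Pi$ and
\begin{equation}\label{eq:mix}
\|\cA\|=\|\cC\|=1,\qquad\|\cA^j(\cC-\Pi)\|\le\lambda^j\quad(j\ge0).
\end{equation}

For a block vector $v=\col\{v_k\}$, define the mini-batch gradient under optimal perturbations, and its mean:
\begin{align}
\bs G_n(v)&\triangleq\col\Big\{\frac1B\sum_{b=1}^Bq_{k,\bs i_{k,n}^b}(w^\star+v_k)\Big\},\\
G(v)&\triangleq\E\bs G_n(v)=\col\{\nabla J_k(w^\star+v_k)\}.
\end{align}
The heterogeneity vector and the gradient noise at $w^\star$ are
\begin{equation}
d\triangleq G(0),\qquad\bs s_n\triangleq\bs G_n(0)-d.
\end{equation}
Since $\nabla J(w^\star)=0$, we have $\Pi d=0$. The network average of the noise is
\begin{equation}\label{eq:xi}
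\bar{\bs s}_n=\frac1B\sum_{b=1}^B\bs\xi_n^b,\qquad
\bs\xi_n^b\triangleq\frac1K\sum_{k=1}^Kq_{k,\bs i_{k,n}^b}(w^\star).
\end{equation}
The $\bs\xi_n^b$ are i.i.d.\ with mean zero, and $\bar R_s$ denotes their covariance matrix. We also write $H_k^\star=\nabla^2J_k(w^\star)$, $\cH=\mathrm{diag}\{H_k^\star\}$, $\bar H=\frac1K\sum_kH_k^\star$ and $D=I-\mu\bar H$. Because $w^\star$ is a local minimizer, $\bar H$ is positive semidefinite.

We will compare \eqref{eq:true} with the \emph{reference model}
\begin{equation}\label{eq:ref}
\bs v_n\triangleq\one\otimes(\bs u_n+\mu m_n)-\mu c_n,
\end{equation}
whose three components vanish at $n=-1$ and obey
\begin{subequations}
\begin{align}
\bs u_n&=D\bs u_{n-1}-\mu\bar{\bs s}_n,\label{eq:u}\\
c_n&=\cA c_{n-1}+\cC d,\label{eq:c}\\
m_n&=Dm_{n-1}+\frac\mu K\sum_k(H_k^\star-\bar H)c_{k,n-1}.\label{eq:m}
\end{align}
\end{subequations}
Here $\bs u_n$ is a random fluctuation shared by all agents. The deterministic vector $c_n=\col\{c_{k,n}\}$ describes their disagreement, and $m_n$ is the drift that this disagreement induces in the centroid.

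From $\Pi\cC d=\Pi d=0$ we get $\sum_kc_{k,n}=0$. Hence the average of the blocks of $\cH\bs v_{n-1}$ is
\[
\bar H(\bs u_{n-1}+\mu m_{n-1})-\frac\mu K\sum_k(H_k^\star-\bar H)c_{k,n-1},
\]
and, since $A\one=\one$, the recursions \eqref{eq:u}--\eqref{eq:m} combine into
\begin{equation}\label{eq:refrec}
\bs v_n=\cA\bs v_{n-1}-\mu\,\cC d-\mu\,\Pi(\cH\bs v_{n-1}+\bs s_n).
\end{equation}
This is the linearization of \eqref{eq:true} with one change: the last term is multiplied by $\Pi$ instead of $\cC$.

\subsection{Assumptions and Lemmas}
We work in the regime of \cite[Theorem~1]{source}, namely $\mu\to0$ with
\begin{equation}\label{eq:regime}
1/B\le O(\mu),\qquad\epsilon\le O(\mu^2),\qquad(n+1)\mu\le T,
\end{equation}
where $T$ is an arbitrary constant. Constants never depend on $\mu$, $B$, $\epsilon$ or $n$, and every $o(\cdot)$ is uniform over this range of $n$. As in \cite{source}, the matrices $H_k^\star$ and the fourth moments of the sample gradients at $w^\star$ are $O(1)$. We take $\mu$ small enough that $\|D\|\le1$.

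\begin{assumption}\label{as:smooth}
(\textbf{Smoothness}) The gradients $\nabla_wQ_k$ and $\nabla_xQ_k$ are $L$-Lipschitz in $w$ and in $x$. \hfill$\square$
\end{assumption}

\begin{assumption}\label{as:init}
(\textbf{Initial points}) For every agent,
$\E\|\bs w_{k,-1}-w^\star\|^2\le o(\mu/B)+O(\epsilon^{7/4})$. \hfill$\square$
\end{assumption}

\begin{assumption}\label{as:hess}
(\textbf{Hessian disagreement}) The Hessian matrices at $w^\star$ exist, in the sense that
\begin{equation}\label{eq:hess}
\nabla J_k(w^\star+v)=\nabla J_k(w^\star)+H_k^\star v+o(\|v\|)
\end{equation}
as $v\to0$, uniformly in $\epsilon$. They satisfy $\|H_k^\star-\bar H\|\le\rho$ for a constant $\rho$. \hfill$\square$
\end{assumption}

These conditions ask for less than \cite{source} uses. That work also assumes a fourth-moment bound on the initial points. It does not list \eqref{eq:hess} as an assumption, but the proof of its Lemma~5 uses this expansion with the stronger remainder $O(\|v\|^2)$ and treats the constant as independent of $\epsilon$. Section~\ref{sec:unif} shows that the theorem fails without such uniformity.

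Two elementary bounds follow. First, any two admissible perturbations satisfy $\|\delta-\delta'\|=O(\epsilon)$, so Assumption~\ref{as:smooth} gives the affine Lipschitz property observed in \cite{graphs}:
\begin{multline}\label{eq:lip}
\|\nabla_wQ_k(w;x+\delta,y)-\nabla_wQ_k(w';x+\delta',y)\|\\
\le L\|w-w'\|+O(\epsilon).
\end{multline}
By the triangle inequality, this bound is preserved under averaging over samples and stacking over agents. Second, for every $\eta>0$ there is a constant $\kappa$ such that
\begin{equation}\label{eq:taylor}
\|G(v)-d-\cH v\|\le\eta\|v\|+\kappa\|v\|^2\quad\text{for all }v.
\end{equation}
Indeed, by \eqref{eq:hess} the first term suffices in a ball whose radius depends only on $\eta$. Outside that ball, \eqref{eq:lip} bounds the left side by $(L+\|\cH\|)\|v\|+O(\epsilon)\le\kappa\|v\|^2$.

We measure all errors against the scale $\sigma>0$ given by
\begin{equation}\label{eq:sigma}
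\sigma^2\triangleq\mu/B+\mu^2\|\cC d\|^2+\mu^3.
\end{equation}
Since $\epsilon^{7/4}=O(\mu^{7/2})$, conditions \eqref{eq:regime} and Assumption~\ref{as:init} imply
\begin{equation}\label{eq:small}
\sigma=O(\mu),\qquad\epsilon=o(\sigma),\qquad|\W_{-1}|_2=o(\sigma).
\end{equation}

\begin{lemma}\label{lem:ref}
(\textbf{Moments of the reference model}) Under Assumptions \ref{as:unique}--\ref{as:hess} and \eqref{eq:regime}, we have $|\bs v_n|_4=O(\sigma)$, $\|m_n\|\le O(\rho)\|\cC d\|$, and
\begin{multline}\label{eq:quad}
\frac1{2K}\E\|\bs v_n\|^2_{I\otimes\bar H}=\frac\mu Be(n)+\frac{\mu^2}{2K}\|c_n\|^2_{I\otimes\bar H}\\
+\frac{\mu^2}2\|m_n\|^2_{\bar H}+o(\sigma^2),
\end{multline}
where
\begin{equation}\label{eq:e}
e(n)\triangleq\tfrac14\Tr\Big(\big(I-(I-\mu\bar H)^{2(n+1)}\big)\bar R_s\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ref}.
\end{proof}

\begin{lemma}\label{lem:track}
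(\textbf{Approximation error}) Under the same conditions, the difference $\bs z_n\triangleq\W_n-\bs v_n$ satisfies $|\bs z_n|_2=o(\sigma)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

\subsection{Escaping efficiency of algorithms}
We can now prove \cite[Theorem~1]{source}, with the neglected terms displayed.

\begin{theorem}\label{th:main}
(\textbf{Escaping efficiency of the three algorithms}) Under Assumptions \ref{as:unique}--\ref{as:hess} and \eqref{eq:regime},
\begin{align}
\ER_{n,cen}&=\frac\mu Be(n)+o\Big(\frac\mu B+\mu^3\Big),\label{eq:Tcen}\\
\ER_{n,con}&=\frac\mu Be(n)+\mu^2f_{con}(n)+\mu^2h_{con}(n)+o(\mu^2),\label{eq:Tcon}\\
\ER_{n,dif}&=\frac\mu Be(n)+\mu^2f_{dif}(n)+\mu^2h_{dif}(n)+o(\mu^2),\label{eq:Tdif}
\end{align}
where $h_{con}(n)$ and $h_{dif}(n)$ lie between $0$ and $O(\rho^2)\|d\|^2$, and
\begin{align*}
f_{con}(n)&=\tfrac1{2K}\|d^{\sf T}\cV(I-\cP)^{-1}(I-\cP^{n+1})\|^2_{I\otimes\bar H},\\
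f_{dif}(n)&=\tfrac1{2K}\|d^{\sf T}\cV\cP(I-\cP)^{-1}(I-\cP^{n+1})\|^2_{I\otimes\bar H}.
\end{align*}
Moreover, $0\le f_{dif}(n)\le\lambda^2f_{con}(n)$. Hence the closed forms of \cite{source}, which are \eqref{eq:Tcen}--\eqref{eq:Tdif} without the $h$ and $o(\cdot)$ terms, satisfy
\begin{equation}\label{eq:order}
\ER_{n,cen}\le\ER_{n,dif}\le\ER_{n,con}.
\end{equation}
If in addition $\bar H\ge\nu I$ for a constant $\nu>0$, then there are constants $\rho_0,\beta>0$ such that, for $\rho\le\rho_0$, the exact excess risks satisfy
\begin{align}
\ER_{n,dif}-\ER_{n,cen}&\ge\beta\mu^2\|\cA d\|^2-o(\mu^2),\label{eq:gap1}\\
\ER_{n,con}-\ER_{n,dif}&\ge\beta\mu^2\|d\|^2-o(\mu^2).\label{eq:gap2}
\end{align}
\end{theorem}

\begin{proof}
We first replace the risk by its quadratic form at the reference model. Let $v,z\in\R^M$. Applying \eqref{eq:taylor} to $\one\otimes v$ and averaging the blocks gives $\|\nabla J(w^\star+v)-\bar Hv\|\le\eta\|v\|+\kappa\sqrt K\|v\|^2$. Also, \eqref{eq:lip} gives $\|\nabla J(w^\star+v)\|\le L\|v\|+O(\epsilon)$. Integrate the first bound from $w^\star$ to $w^\star+v$, and the second from $w^\star+v$ to $w^\star+v+z$:
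\begin{multline*}
\big|J(w^\star+v+z)-J(w^\star)-\tfrac12\|v\|_{\bar H}^2\big|\\
\le\eta\|v\|^2+\kappa\sqrt K\|v\|^3+\big(L\|v\|+L\|z\|+O(\epsilon)\big)\|z\|.
\end{multline*}
Take $v$ and $z$ to be the $k$th blocks of $\bs v_n$ and $\bs z_n$. By the two lemmas and the Cauchy--Schwarz inequality, the right side has expectation at most $\eta\,O(\sigma^2)+\kappa\,O(\sigma^3)+o(\sigma^2)$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:reduce}
\ER_n=\frac1{2K}\E\|\bs v_n\|^2_{I\otimes\bar H}+o(\sigma^2).
\end{equation}

Next we identify the terms of \eqref{eq:quad}. For the centralized method $\cC d=0$, so $c_n=0$, $m_n=0$ and $\sigma^2=\mu/B+\mu^3$. This proves \eqref{eq:Tcen}. For the other two methods, summing the geometric series in \eqref{eq:c} gives
\[
c_n=\cV(I-\cP)^{-1}(I-\cP^{n+1})\cV^{\sf T}\cC d.
\]
Here $\cV^{\sf T}\cC$ equals $\cV^{\sf T}$ for consensus and $\cP\cV^{\sf T}$ for diffusion. Since $\cV^{\sf T}(I\otimes\bar H)\cV=I\otimes\bar H$, the quantity $\frac1{2K}\|c_n\|^2_{I\otimes\bar H}$ equals $f_{con}(n)$ and $f_{dif}(n)$, respectively. Setting $h(n)=\frac12\|m_n\|_{\bar H}^2$ for each method proves \eqref{eq:Tcon} and \eqref{eq:Tdif}.

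Finally we compare the methods. Let $\hat d_2,\dots,\hat d_K$ be the blocks of $\cV^{\sf T}d$, and let $\theta_i=(1-\lambda_i^{n+1})/(1-\lambda_i)$. Then
\begin{align*}
2Kf_{con}(n)&=\textstyle\sum_i\theta_i^2\|\hat d_i\|^2_{\bar H},\\
2Kf_{dif}(n)&=\textstyle\sum_i\lambda_i^2\theta_i^2\|\hat d_i\|^2_{\bar H},
\end{align*}
so $0\le f_{dif}\le\lambda^2f_{con}$. Now suppose $\bar H\ge\nu I$, and put $\beta=\nu(1-\lambda)^2(1-\lambda^2)/(16K)$. Since $\theta_i\ge(1-\lambda)/2$, we have $f_{dif}\ge2\beta\|\cA d\|^2$ and $f_{con}-f_{dif}\ge2\beta\|d\|^2$. Both $h$ terms are nonnegative, and $h_{dif}\le\beta\|d\|^2$ once $\rho$ is below a constant $\rho_0$. Subtracting the expansions gives \eqref{eq:gap1} and \eqref{eq:gap2}.
\end{proof}

Under the conditions of \eqref{eq:gap1}--\eqref{eq:gap2}, if $\|\cA d\|$ stays bounded away from zero, then the exact excess risks satisfy \eqref{eq:order} strictly for all small $\mu$.

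In \cite{source}, $\bar R_s$ is defined with the perturbations returned by the attack rather than the optimal ones. By \eqref{eq:lip}, this changes each sample gradient at $w^\star$ by $O(\epsilon)$, and therefore changes $\bar R_s$ and $e(n)$ by $O(\epsilon)$. The remainders absorb the difference, so the theorem holds with either definition.

\subsection{Discussion}
The formulas for $e$, $f_{con}$ and $f_{dif}$ and the ordering \eqref{eq:order} are due to \cite{clean,source}. Freezing the Hessian and separating the centroid from the disagreement are established techniques \cite{sayed,chen,vlaski}. For diffusion, $-\mu c_n$ and $\mu m_n$ are finite-time counterparts of the two first-order bias terms in \cite[Proposition~3.6]{versini}. The simplification comes from two choices.

The first choice is where to linearize. In \cite{source} the Taylor remainder is evaluated at the true iterate, whose fourth moment must therefore be bounded, and that bound in turn needs the second moment. We evaluate the remainder at $\bs v_n$, whose random part is a sum of independent vectors, and pass from $\bs v_n$ to $\W_n$ by \eqref{eq:lip} alone. This is the consistency-and-stability argument of numerical analysis \cite{lax}. It replaces the three coupled systems behind Lemmas 3--5 of \cite{source} by the scalar inequality \eqref{eq:gronwall}. It also uses no Hessian away from $w^\star$, where the adversarial risk has no uniform curvature bound.

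The second choice is the projection $\Pi$ in \eqref{eq:refrec}. The short-term model of \cite{source} has transition matrix $\cA-\mu\cC\cH$, which couples the centroid and the disagreement in both directions. With $\Pi$, the disagreement is a deterministic geometric sum, and no powers of a perturbed block matrix have to be estimated. The cost is one extra error term, which the graph damps geometrically by \eqref{eq:mix}.

The argument also tolerates larger perturbations. It applies unchanged with $\sigma=\mu$, provided \eqref{eq:small} holds. Thus the three expansions remain valid with remainder $o(\mu^2)$ when $\epsilon=o(\mu^{8/7})$, an exponent already noted in \cite[Appendix~F]{source}. If the agents start at $w^\star$, then $\epsilon=o(\mu)$ is enough.

\section{Illustrative examples}
Three examples show that the qualifications made explicit above belong to the result and do not come from our proof. In each, $K=2$, $M=1$, $B=\lceil1/\mu\rceil$ and $w^\star=0$. Each agent holds the single sample $x=0$, so $e(n)=0$. Upper signs refer to the first agent.

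\subsection{The Hessian disagreement term}
Take $Q_k=\frac12(1\pm\rho)w^2\pm w$, $\epsilon=0$ and $A=\frac12\one\one^{\sf T}$, and run consensus from $w^\star$. For $n\ge0$ we find $c_n=d=\col\{1,-1\}$, $f_{con}(n)=\frac12$ and $m_n=\rho(1-(1-\mu)^n)$. At $n=\lfloor1/\mu\rfloor$,
\[
\ER_{n,con}/\mu^2\to\tfrac12+\tfrac12\rho^2\big(1-\exp(-1)\big)^2.
\]
The $h$ term is therefore negligible for small $\rho$, but it cannot be absorbed into $o(\mu^2)$ for fixed $\rho>0$.

\subsection{Uniformity in the perturbation bound}\label{sec:unif}
Take $Q_k=\frac12w^2\pm w+wx-\frac12x^2$, $\epsilon=\mu^2$ and the same $A$. Then $J(w)=w^2$ for $|w|\le\epsilon$, and $J(w)=\frac12w^2+\epsilon|w|-\frac12\epsilon^2$ otherwise. All assumptions hold with $H_k^\star=2$ and $\rho=0$, except that \eqref{eq:hess} is not uniform in $\epsilon$. One consensus step from $w^\star$ gives $\bs w_{k,0}=\mp\mu+O(\mu^3)$. Hence $\ER_{0,con}=\frac12\mu^2+O(\mu^3)$, whereas $\mu^2f_{con}(0)=\mu^2$.

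\subsection{Homogeneous networks}
Take $Q_k=\frac12w^2$, $\epsilon=0$, $\lambda_2=\frac12$ and $\bs w_{k,-1}=\pm\mu^2$. Here $d=0$, so the three closed forms coincide. One step leads to $\pm(\frac12-\mu)\mu^2$ under consensus and to $\pm\frac12(1-\mu)\mu^2$ under diffusion, so $\ER_{0,con}<\ER_{0,dif}$ for small $\mu$. Without heterogeneity, \eqref{eq:order} can thus be asserted only up to the remainders.

\section{Conclusion}
We gave a short proof of the escaping efficiency theorem of \cite{source}. Over $O(1/\mu)$ iterations, each agent is described to leading order by a shared random fluctuation plus a deterministic offset. The fluctuation contributes $\frac\mu Be(n)$ to the excess risk of every method, and the offset accounts for the differences among them. It would be interesting to find a similar description when $\epsilon$ is comparable to $\mu$, where the error of the attack can contribute at leading order.

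\appendices
\section{Proof for Lemma \ref{lem:ref}}\label{app:ref}
\begin{proof}
The vector $\cC d$ lies in the kernel of $\Pi$, on which $\cA$ contracts by the factor $\lambda$. Hence $\|c_n\|\le\|\cC d\|/(1-\lambda)$. Since $\|D\|\le1$ and $(n+1)\mu\le T$, recursion \eqref{eq:m} then gives $\|m_n\|\le T\rho\|\cC d\|/(1-\lambda)$.

By \eqref{eq:xi} and \eqref{eq:u},
\begin{equation}\label{eq:usum}
\bs u_n=-\frac\mu B\sum_{j=0}^n\sum_{b=1}^BD^{n-j}\bs\xi_j^b.
\end{equation}
This is a sum of $N=(n+1)B\le TB/\mu$ independent zero-mean vectors $\bs X_i$ with $|\bs X_i|_4=O(\mu/B)$. Expand $\E\|\bs u_n\|^4$ into the terms $\E[(\bs X_i^{\sf T}\bs X_j)(\bs X_k^{\sf T}\bs X_\ell)]$. A term vanishes unless its indices are equal in pairs. At most $3N^2$ terms remain, and each is $O(\mu^4/B^4)$ by H\"older's inequality. Thus $\E\|\bs u_n\|^4=O(\mu^2/B^2)$. With the bounds on $c_n$ and $m_n$, this gives $|\bs v_n|_4=O(\sigma)$.

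Since $\E\bs u_n=0$ and $\sum_kc_{k,n}=0$, all cross terms vanish when \eqref{eq:ref} is squared:
\begin{multline*}
\frac1{2K}\E\|\bs v_n\|^2_{I\otimes\bar H}=\frac12\E\|\bs u_n\|^2_{\bar H}\\
+\frac{\mu^2}{2K}\|c_n\|^2_{I\otimes\bar H}+\frac{\mu^2}2\|m_n\|^2_{\bar H}.
\end{multline*}
Let $S=\sum_{j=0}^nD^{2j}$, so that $\|S\|\le T/\mu$ and
\[
I-D^{2(n+1)}=(I-D^2)S=2\mu\bar HS+O(\mu).
\]
As $D$ commutes with $\bar H$, equation \eqref{eq:usum} yields
\[
\frac12\E\|\bs u_n\|^2_{\bar H}=\frac{\mu^2}{2B}\Tr(\bar HS\bar R_s)=\frac\mu Be(n)+O\Big(\frac{\mu^2}B\Big).
\]
The last term is $O(\mu\sigma^2)$, which proves \eqref{eq:quad}.
\end{proof}

\section{Proof for Lemma \ref{lem:track}}\label{app:track}
\begin{proof}
Put $\bs t_n=\cH\bs v_{n-1}+\bs s_n$ and $\bs r_n=\bs g_n-d-\bs t_n$. Subtracting \eqref{eq:refrec} from \eqref{eq:true} gives
\begin{equation}\label{eq:z}
\bs z_n=\cA\bs z_{n-1}-\mu\,\cC\bs r_n-\mu(\cC-\Pi)\bs t_n,
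\end{equation}
with $\bs z_{-1}=\W_{-1}$. The noise $\bs s_n$ is an average of $B$ i.i.d.\ zero-mean vectors of variance $O(1)$. With Lemma~\ref{lem:ref}, this gives
\begin{equation}\label{eq:t}
\mu|\bs t_n|_2=O(\mu\sigma+\mu/\sqrt B)=O(\sqrt\mu\,\sigma)=o(\sigma).
\end{equation}

To bound $\bs r_n$, write $\bs v=\bs v_{n-1}$ and split
\begin{align*}
\bs r_n={}&\big[\bs g_n-\bs G_n(\bs v)\big]\\
&+\big[\bs G_n(\bs v)-\bs G_n(0)-G(\bs v)+d\big]\\
&+\big[G(\bs v)-d-\cH\bs v\big].
\end{align*}
The two gradients in the first bracket use the same samples. By \eqref{eq:lip}, its norm is at most $L\|\bs z_{n-1}\|+O(\epsilon)$, whatever the attack.

For the second bracket, condition on $\bs v$, which depends only on earlier batches. Then $\bs G_n(\bs v)-\bs G_n(0)$ is an average of $B$ i.i.d.\ vectors with mean $G(\bs v)-d$. By \eqref{eq:lip}, each has norm at most $L\|\bs v\|+O(\epsilon)$. The bracket therefore has $|\cdot|_2$ norm $O(\sigma+\epsilon)/\sqrt B=o(\sigma)$.

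By \eqref{eq:taylor} and Lemma~\ref{lem:ref}, the third bracket has $|\cdot|_2$ norm at most $\eta|\bs v|_2+\kappa|\bs v|_4^2=\eta\,O(\sigma)+\kappa\,O(\sigma^2)$. This is $o(\sigma)$ because $\eta$ is arbitrary. Since $\epsilon=o(\sigma)$, the three bounds add up to
\begin{equation}\label{eq:r}
|\bs r_n|_2\le L|\bs z_{n-1}|_2+o(\sigma).
\end{equation}

Now iterate \eqref{eq:z} and apply \eqref{eq:mix}:
\begin{align}
|\bs z_n|_2&\le|\bs z_{-1}|_2+\mu\sum_{j=0}^n|\bs r_j|_2+\mu\sum_{j=0}^n\lambda^{n-j}|\bs t_j|_2\notag\\
&\le\gamma+\mu L\sum_{j=0}^n|\bs z_{j-1}|_2.\label{eq:gronwall}
\end{align}
By \eqref{eq:small}, \eqref{eq:t}, \eqref{eq:r} and $(n+1)\mu\le T$, we can take $\gamma=o(\sigma)$, independent of $n$ and at least $|\bs z_{-1}|_2$. Induction on $n$ then gives
\[
|\bs z_n|_2\le\gamma(1+\mu L)^{n+1}\le\gamma\exp(LT)=o(\sigma).\qedhere
\]
\end{proof}

\end{document}
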